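# The Price of Short Contracts for Rental Caches

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cache rented at a flat price per slot can be managed with $\Theta(\sqrt T)$ adversarial regret. We determine how far this guarantee extends when longer contracts are cheaper per slot. Let a contract of $n$ slots cost $c(n)$, where $c$ is known, concave and nondecreasing, and let $P=c(T)/T$ for a known horizon $T$. For a cache of size $C\le T$, a library of $L\ge2C$ files, and $P$ bounded away from the ends of $(C/L,1)$, the minimax regret against oblivious adversaries is**

$$\Theta\Big(\sqrt{CT}+\sqrt T\sum_{n=1}^T\frac{\min\{n,\;c(n)-Pn\}}{n^{3/2}}\Big).$$

**For fixed $C$, $L$ and $c(n)=pn+n^\beta$, regret $\mathcal O(\sqrt T)$ is therefore possible exactly when $\beta<1/2$. At $\beta=1/2$ the optimal regret is $\Theta(\sqrt T\log T)$, whereas switching-cost bounds give $\mathcal O(T^{2/3})$ and Rent then FTPL incurs $\Omega(T^{3/4})$. The optimal order is compatible with bounded regret for stochastic arrivals that have a unique best static action. It is also attained, up to a logarithmic factor, by a policy that sees requests only while renting and remembers nothing between contracts.**

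## I. Introduction

Sri Prakash, Karamchandani and Moharir [1] introduced online caching with a rented cache. In each slot, a service decides whether to pay for a third-party cache and, if it does, which files to store. They showed that every policy has adversarial regret $\Omega(\sqrt T)$. Their policy Rent then FTPL (R-FTPL) attains this order and has bounded regret for stochastic arrivals.

In that model a short contract carries no penalty, for two reasons. First, a hundred contracts of one slot cost the same as one contract of a hundred slots. This excludes set-up fees and discounts for sustained use. Second, the policy keeps counting requests after it gives up the cache. If the counters are kept on the rented machine, every contract has to learn the popular files again.

Both effects add to each contract a cost that grows sublinearly with its length. Relearning, for instance, costs up to order $\sqrt{Cn}$ in a contract of $n$ slots. We ask how fast such a cost can grow before $\sqrt T$ regret becomes impossible. Standard policies may open about $\sqrt T$ contracts, which suggests that the cost must be bounded. We show that it can grow almost as fast as $\sqrt n$, and we locate the threshold exactly.

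### A. Our Contributions

Under the assumptions in the abstract, we prove the following.

- We give a regret lower bound for every concave price. The hard arrivals have demand trends on many time scales. No trend can be exploited at the given price, but their contributions to the regret add up.
- We match this bound with a policy that bases its renting decisions on a notional account and takes profits at random. For a fixed price function, this gives a necessary and sufficient condition for $\mathcal O(\sqrt T)$ regret.
- We give a stateless variant. In the flat-price model of [1], it has regret $\mathcal O(\sqrt{CT}\log(eT/C))$, although it observes and stores nothing between contracts.
- We give another variant that keeps the optimal adversarial order and has bounded stochastic regret when the best static action is unique.

### B. Related Work

For a dedicated cache, Online Gradient Ascent (OGA) [2], [3] has regret $\mathcal O(\sqrt{CT})$, which is optimal [4]. Randomized rounding extends this to whole files [5]. Charges for fetching content or services are studied in [6], [7].

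The closest results concern switching costs. With a fee $Q\ge1$ per switch and a fixed number of actions, the minimax regret is $\Theta(\sqrt{QT})$ [8], [9]. Since $n^\beta\le Q+nQ^{1-1/\beta}$, optimizing $Q$ gives regret $\mathcal O(T^{1/(2-\beta)})$ for the price $pn+n^\beta$. Our bound is polynomially smaller for every $0<\beta<1$. Later work treats changing comparators and time-varying movement costs [10]–[12], and convex losses with unbounded memory [13]. We know of no earlier characterization for costs that are concave in the length of a run.

We borrow several ideas. Starting at random and stopping when a running profit is exhausted is the comparison probing rule of Cesa-Bianchi et al. [14]. It gives $\sqrt T$ regret for two-action apple tasting with a constant switching cost. We add starting balances of many sizes, running fees and random profit-taking. That a low-regret policy can profit from large oscillations appears in [10], [15]. Following the leader and switching once to a robust policy is the approach of [16].

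The series in our bound has the form of the Maxwell–Woodroofe condition for the central limit theorem [17]. Peligrad and Utev [18] bound the variance of stationary sums by such a series and show that the condition is sharp. Their condition controls conditional means over fixed intervals in $L^2$. Our lower bound must control intervals chosen by the policy. It uses a martingale decomposition of the kind introduced by Gordin [19].

## II. System Setup

### A. Cache Configuration and File Requests

The library has $L\ge2C$ files, and the horizon $T\ge\max\{C,2\}$ is known. In slot $t$ the policy either rents the cache ($\rho_t=1$) and stores $C$ files, or does not rent ($\rho_t=0$). One request then arrives, encoded by a one-hot vector $\boldsymbol x_t$. A hit earns one unit.

Adversarial requests form an arbitrary sequence fixed in advance. Stochastic requests are i.i.d.

### B. Rent Cost

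A *contract* is a maximal run of rented slots. Its length need not be declared in advance. A contract of length $n$ costs $c(n)$, where $c$ is known, concave and nondecreasing, with $c(0)=0$. Define

$$P=\frac{c(T)}T,\qquad f(n)=c(n)-Pn,\qquad \bar f(n)=\min\{n,f(n)\}.$$

A policy thus pays $P$ per rented slot and a *surcharge* $f(n)\ge0$ per contract. Static policies pay no surcharge. The model of [1] is the case $f=0$.

If $P\ge1$, never renting is optimal. If $P\le C/L$, renting throughout is always an optimal static decision. We therefore assume

$$\delta=\min\{P-C/L,\;1-P\}>0.$$

For a function $\phi$ on $\{1,\dots,T\}$, let

$$\Lambda(\phi)=\sum_{n=1}^T\phi(n)\,n^{-3/2},\qquad\text{and write }\Lambda=\Lambda(\bar f).$$

### C. Performance Metric

The net utility $U^\pi$ of a policy $\pi$ is its number of hits minus the cost of its contracts. Let $\mathrm{top}_t$ be the total number of requests, in the first $t$ slots, for the $C$ files requested most often in those slots. The adversarial regret is

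$$\mathcal R_A^\pi(T)=\sup_{\boldsymbol x_1,\dots,\boldsymbol x_T}\big\{(\mathrm{top}_T-PT)^+-\mathbb E[U^\pi]\big\}.$$

For stochastic requests with popularities $\mu_1\ge\dots\ge\mu_L$, the regret is

$$\mathcal R_S^\pi(T)=T\Big(\sum_{i\le C}\mu_i-P\Big)^+-\mathbb E[U^\pi].$$

## III. Policies

### A. The Account Rule

This rule decides when to rent. Its input is a function $\phi\ge0$ such that $\phi(1)\le1$ and $\phi(n)/n$ is nonincreasing.

Let $K$ be the least integer with $4^K>T$. Put $r_k=\phi(4^k)/4^k$ for $0\le k<K$, and $r_K=0$. Define weights $m_0=1$ and $m_k=23(r_{k-1}-r_k)$ for $1\le k\le K$. Set

$$F(n)=\sum_{k=0}^K m_k\min\{n,4^k\},\qquad \psi=F/23,$$

$$D=\sum_km_k,\qquad S=\sum_km_k2^k,\qquad z_k=4S2^k,\qquad H=z_K.$$

The rule keeps a notional balance $Z$ and rents in *sessions*. In each rented slot it is told a gain $h_t\in[-1,1]$. Adjacent sessions form one contract.

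**Algorithm 1** Account rule

Start with $Z=0$ and age $n=0$. In each slot $t$:

1. Draw a grant $\xi_t$, equal to $3z_k$ with probability $m_k/H$ for $0\le k\le K$, and to $0$ otherwise.
2. If $Z+\xi_t=0$, do not rent, and go to the next slot.
3. Rent, increase $n$ by one, and observe $h_t$. Put $Y_t=Z+\xi_t+h_t+\psi(n)-\psi(n-1)$.
4. Put $\mathrm{fee}_t=\sum\{m_k: n\le4^k,\ Y_t\le z_k\}$ and $Z=(Y_t-\mathrm{fee}_t)^+$.
5. Let $\mathcal K_t$ be the set of $k$ for which $Y_t>z_k$ holds for the first time in this session. With probability $\sum_{k\in\mathcal K_t}m_k2^k/(2S)$, withdraw the whole balance and set $Z=0$.
6. If $Z=0$, end the session and set $n=0$.

While the balance is below $z_k$, fees cover the $k$th term of $F$. Once it passes $z_k$, the chance of a withdrawal covers that term in expectation. The withdrawal probabilities in a session sum to at most $1/2$, so a profitable session has a good chance of continuing.

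### B. Account with OGA (A-OGA)

OGA keeps a vector in $\{\boldsymbol y\in[0,1]^L:\sum_iy_i=C\}$, initially uniform. After its $n$th request $\boldsymbol x$, it adds $\sqrt{C/n}\,\boldsymbol x$ and projects back onto this polytope.

A-OGA runs OGA on all requests. It runs the account rule with $\phi=\bar f$ and $h_t=\langle\boldsymbol y_t,\boldsymbol x_t\rangle-P$. When it rents, it stores a random set of $C$ files with marginals $\boldsymbol y_t$, drawn with fresh randomness. Such a set exists because the vertices of the polytope are the cache configurations.

### C. Two Variants

*Stateless A-OGA* restarts OGA at the beginning of each session and uses

$$\phi(n)=\max\big\{\bar f(n),\ \min\{n,2\sqrt{Cn}\}\big\}.$$

It reads no request in an unrented slot. It carries no information from one contract to the next, and it needs no clock.

R-LFU [1] plays the static action with the largest past utility at price $P$ per slot. *LFU-first A-OGA* sets $t_0=\lceil\sqrt T/(1+c(1))\rceil$. It follows R-LFU until the first slot $t>t_0$ in which R-LFU would change its action. From that slot on, it runs a fresh copy of A-OGA.

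## IV. Main Results

### A. Adversarial Requests

**Theorem 1.** *In the setting of Section II, the following hold with universal implied constants.*

*(a) Every policy $\pi$ satisfies*
$$\mathcal R_A^\pi(T)=\Omega\big(\delta\,(\sqrt C+\Lambda)\sqrt T\big).$$

*(b) A-OGA has regret $\mathcal O\big((\sqrt C+\Lambda)\sqrt T\big)$.*

*(c) Stateless A-OGA has regret $\mathcal O\big((\sqrt C\log(eT/C)+\Lambda)\sqrt T\big)$.*

Parts (a) and (b) determine the minimax order when $\delta$ is bounded below. The price may depend on $T$ and $C$. We have not optimized the constants.

Part (c) treats relearning as an extra surcharge of order $\sqrt{Cn}$, which is the critical growth rate. We do not know whether its logarithm is necessary for stateless policies.

**Theorem 2.** *Fix $C$, $L\ge2C$ and a concave nondecreasing price $c$ on the nonnegative integers, with $c(0)=0$ and $p=\lim_n c(n)/n\in(C/L,1)$. Let $T\to\infty$.*

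*(a) The minimax regret is $\mathcal O(\sqrt T)$ if and only if*
$$\sum_{n\ge1}\frac{c(n)-pn}{n^{3/2}}<\infty.$$

*(b) For $c(n)=pn+n^\beta$ with $0<\beta<1$, the minimax regret has order*
$$\sqrt T\ \ (\beta<\tfrac12),\qquad \sqrt T\log T\ \ (\beta=\tfrac12),\qquad T^\beta\ \ (\beta>\tfrac12).$$

*(c) For the prices in (b), R-FTPL with rent $P$ and learning rate $\eta_t=\alpha\sqrt{t/(C+1)}$ has regret $\Omega(T^{(1+\beta)/2})$ for every fixed $\alpha>0$.*

### B. Stochastic Requests

**Theorem 3.** *Suppose that requests are i.i.d., and that one static action exceeds every other in mean utility per slot by at least $\Delta>0$. Then the stochastic regret of LFU-first A-OGA is bounded by a constant depending only on $L$, $C$, $c(1)$ and $\Delta$. The same policy satisfies the adversarial bound of Theorem 1(b).*

## V. Proofs

We use two elementary inequalities. For an integer $\ell\ge1$ and a bounded random variable $W$ that is not almost surely zero,

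$$\sum_{n\ge1}\min\{n,\ell\}\,n^{-3/2}\le4\sqrt\ell,\tag{1}$$

$$\mathbb E|W|\ge(\mathbb EW^2)^{3/2}\big/(\mathbb EW^4)^{1/2}.\tag{2}$$

The first follows by comparison with integrals, and the second is Hölder's inequality.

The functions $f$ and $\bar f$ are concave and vanish at $0$ and $T$. Hence $f(n)/n$ and $\bar f(n)/n$ are nonincreasing, $f$ is subadditive, and $f(n)\le c(1)n$. The increments of $f$ are at least $-P\ge-1$, so $f(n)\le T-n$.

### A. Proof of Theorem 1(a)

It suffices to bound the expected regret under random request sequences. Given a possibly random sequence $\theta_t\in[P-\delta,P+\delta]$, draw the requests independently as follows. With probability $\theta_t$, request $t$ is uniform on $\{1,\dots,C\}$. Otherwise it is uniform on the remaining files.

Since $\theta_t\ge C/L$, no configuration has hit probability above $\theta_t$. Writing $n_j$ for the contract lengths of the policy, and using Jensen's inequality for the benchmark, we get

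$$\mathbb E[U^\pi]\le\mathbb E\Big[\sum_t\rho_t(\theta_t-P)-\sum_jf(n_j)\Big],\tag{3}$$

$$\mathbb E(\mathrm{top}_T-PT)^+\ge\mathbb E\Big(\sum_t(\theta_t-P)\Big)^+.\tag{4}$$

For $1\le\ell<T$, put $w_\ell=2\bar f(\ell)-\bar f(\ell-1)-\bar f(\ell+1)\ge0$. Then $\sum_\ell w_\ell=\bar f(1)+\bar f(T-1)\le2$, and

$$\bar f(n)=\sum_\ell w_\ell\big(\min\{n,\ell\}-n\ell/T\big),\tag{5}$$

because both sides have the same second differences and boundary values. Split the scales at $\ell_0=2^{-18}T$:

$$A=\sum_{\ell\le\ell_0}w_\ell\sqrt\ell,\qquad B=\sum_{\ell>\ell_0}w_\ell(1-\ell/T).$$

**Lemma 1.** *Every policy has $\mathcal R_A^\pi(T)\ge\delta A\sqrt T/800$.*

*Proof.* Assume $A>0$. All sums over $\ell$ in this proof are over $\ell\le\ell_0$. Let $\varepsilon_t$ be independent uniform signs, shared by all scales. Define $u_1^\ell=0$ and

$$u_{t+1}^\ell=\Big(1-\frac1\ell\Big)u_t^\ell+\frac{\sigma_t^\ell\varepsilon_t}{\sqrt\ell},\qquad \sigma_t^\ell=\frac{1-|u_t^\ell|}2.$$

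By induction, $|u_t^\ell|\le1$. Also $\mathbb E(u_{t+1}^\ell)^2\le(1-1/\ell)\,\mathbb E(u_t^\ell)^2+1/(4\ell)$. Hence $\mathbb E(u_t^\ell)^2\le1/4$ and $\mathbb E\sigma_t^\ell\ge1/4$. The recursion can be written as

$$u_t^\ell=\ell(u_t^\ell-u_{t+1}^\ell)+\sqrt\ell\,\sigma_t^\ell\varepsilon_t.\tag{6}$$

Take

$$\theta_t=P+\frac\delta8\sum_\ell w_\ell\Big(u_t^\ell-\frac{3\ell}T\Big)\in[P-\delta,P+\delta].$$

We first show that no policy makes a profit. Fix $\ell$ and a contract of length $n$. Its first $\min\{n,\ell\}$ slots contribute at most $\min\{n,\ell\}$ to $\sum_t\rho_tu_t^\ell$. On its remaining slots, if there are any, apply (6). The first term telescopes to at most $2\ell$.

The second term, summed over all contracts, has mean zero. Indeed, $\varepsilon_t$ is independent of $(\sigma_t^\ell,\rho_1,\dots,\rho_t)$, and these decisions determine whether slot $t$ is beyond the first $\ell$ slots of a contract. Therefore

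$$\mathbb E\sum_t\rho_tu_t^\ell\le3\,\mathbb E\sum_j\min\{n_j,\ell\}.$$

Every term of (5) is nonnegative, so $\mathbb E\sum_t\rho_t(\theta_t-P)\le\frac{3\delta}8\,\mathbb E\sum_j\bar f(n_j)$. By (3), $\mathbb E[U^\pi]\le0$.

We next bound the benchmark. Let $V_t=\sum_\ell w_\ell\sqrt\ell\,\sigma_t^\ell$ and $M=\sum_tV_t\varepsilon_t$. Summing (6) gives

$$\sum_t(\theta_t-P)\ge\frac\delta8\Big(M-4\sum_\ell w_\ell\ell\Big)\ge\frac\delta8\Big(M-\frac{A\sqrt T}{128}\Big).$$

The coefficient $V_t$ depends only on earlier signs, lies in $[0,A/2]$, and has mean at least $A/4$. Thus $\mathbb EM=0$ and $\mathbb EM^2\ge A^2T/16$. Step $t$ raises the fourth moment of the partial sum by at most $(6(t-1)+1)(A/2)^4$, so $\mathbb EM^4\le3T^2(A/2)^4$.

By (2), $\mathbb EM^+=\frac12\mathbb E|M|\ge A\sqrt T/56$. The lemma follows from (4), since $\frac18(\frac1{56}-\frac1{128})>\frac1{800}$. □

**Lemma 2.** *Every policy has $\mathcal R_A^\pi(T)\ge2^{-23}\delta BT$.*

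*Proof.* We have

$$\min\{n,\ell\}-\frac{n\ell}T=\min\Big\{n\Big(1-\frac\ell T\Big),\ \ell\Big(1-\frac nT\Big)\Big\}\ge n\Big(1-\frac nT\Big)\frac\ell T\Big(1-\frac\ell T\Big).$$

With $\epsilon=2^{-20}\delta B\le\delta$, (5) gives $f(n)\ge4\epsilon n(1-n/T)$. So $f(n)\ge\epsilon n$ for $n\le3T/4$, and $f(n)\ge\epsilon(T-n)$ for $n\ge T/4$.

Let $T_2=\lfloor T/2\rfloor$ and let $\zeta$ be a uniform sign. Take $\theta_t=P+\zeta\epsilon$ in the last $T_2$ slots, and $\theta_t=P$ before them. Let $\mathcal E$ be the event that slot $T-T_2$ is rented and its contract has by then lasted at least $T/4$ slots. This event is independent of $\zeta$.

On $\mathcal E$, that contract contributes at most $\zeta\epsilon T_2$ to the bracket in (3). This is clear for $\zeta=1$. If $\zeta=-1$ and the contract covers $s$ of the last $T_2$ slots, it contributes at most $-\epsilon s-\epsilon(T_2-s)$.

Any other contract either avoids the last $T_2$ slots or has length at most $3T/4$, so it contributes at most $0$. Hence $\mathbb E[U^\pi]\le0$. The right side of (4) is $\epsilon T_2/2\ge\epsilon T/6$. □

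**Lemma 3.** *Every policy has $\mathcal R_A^\pi(T)\ge\delta\sqrt{CT}/8$.*

*Proof.* Let $W$ be a sum of independent centered variables in $[-1,1]$, with variance $v$. Then $\mathbb EW^4\le v+3v^2$, and (2) gives $\mathbb E|W|\ge v/\sqrt{1+3v}$. Write $q=1-P$.

For $C=1$, take $\theta_t=P$, as in [1]. The policy earns at most $0$. The benchmark earns at least $\frac12\mathbb E|W|$ with $v=PqT$, which is at least $Pq\sqrt T/4\ge\delta\sqrt T/8$.

For $C\ge2$, we adapt the pairing argument of [4]. Each request is for file 1 with probability $P$, and is otherwise uniform on $\{1,\dots,2C\}$. The policy earns at most $qT/2$ in expectation. The benchmark can store file 1 and the more requested file of each pair $\{2i-1,2i\}$, $2\le i\le C$. This earns $qT/2+\frac{C-1}2\mathbb E|W|$ with $v=qT/C$. Since $T\ge C$, we have $\mathbb E|W|\ge\frac q2\sqrt{T/C}$. □

*Proof of Theorem 1(a).* The terms of (5) with $\ell>\ell_0$ sum to at most $Bn$. With (1), this gives $\Lambda\le4A+2B\sqrt T$. The result follows from Lemmas 1–3. □

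### B. Proof of Theorem 1(b) and (c)

**Lemma 4.** *The parameters of the account rule satisfy $\phi\le\psi$ and*

$$F(n)\le S\sqrt n,\qquad 1\le D\le\min\{24,S\},\qquad 4S\sqrt T\le H\le8S\sqrt T,$$

$$\tfrac{23}4\Lambda(\phi)\le S\le1+62\Lambda(\phi).$$

*Proof.* If $4^{k-1}\le n<4^k$, then $F(n)\ge n\sum_{j\ge k}m_j=23nr_{k-1}\ge23\phi(n)$. The next three claims follow from $\min\{n,4^k\}\le2^k\sqrt n$, from $D=1+23\phi(1)$, and from $T<4^K\le4T$.

By (1), $23\Lambda(\phi)\le\Lambda(F)\le4S$. For $k<K$, the integers in $(4^{k-1},4^k]$ contribute at least $\frac34r_k2^k$ to $\Lambda(\phi)$. Hence $S\le1+46\sum_{k<K}r_k2^k\le1+62\Lambda(\phi)$. □

Fix the request sequence. In the next two lemmas, $h_t$ is determined by $t$ and the starting slot of the current session. Let $Z_t$ be the balance after slot $t$. Let $N$ be the number of sessions, and let $\Psi$ be the sum of $\psi$ over their lengths. Both include a session still open at time $T$. Each session starts with a grant, so $\mathbb EN\le DT/H$.

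**Lemma 5.** *We have*
$$\mathbb E\sum_t\rho_th_t\ge\mathbb EZ_T+22\,\mathbb E\Psi-4S\sqrt T.$$

*Proof.* Fix $k$ and consider a session of length $n$. If $Y_t$ never exceeds $z_k$ in this session, then index $k$ contributes $m_k\min\{n,4^k\}$ to its fees. Otherwise, at the first exceedance, the balance after step 4 is at least $z_k-D\ge2S2^k$. Index $k$ then contributes at least $m_k4^k$ to the conditional expectation of the withdrawal. So fees and withdrawals together have expectation at least $23\,\mathbb E\Psi$.

Apart from the gains $h_t$, the balance receives three inflows:

- The increments of $\psi$ total $\Psi$.
- The grants have expected total $12S^2T/H$.
- Taking the positive part in step 4 adds at most $1+D\le2S$, at most once per session. Its expected total is at most $2S^2T/H$.

The final balance is the inflow minus the fees and withdrawals, and $14S^2T/H\le4S\sqrt T$. □

**Lemma 6.** *Let $g_1,\dots,g_T\in[-1,1]$ be fixed, with partial sums $G_t$. Suppose that, whenever $s\le t$ lie in one session and $t$ is its $n$th slot,*

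$$\sum_{j=s}^t(g_j-h_j)\le\psi(n).\tag{7}$$

*Then $\mathbb EZ_T\ge G_T-30H-21\,\mathbb E\Psi$.*

*Proof.* Let $I=\lfloor G_T/(6H)\rfloor$. Since $Z_T\ge0$, we may assume $I\ge1$. Put $v_0=0$, and for $1\le i\le I$ let $v_i$ be the last $t\le T$ with $G_t\le6Hi$. Then $6Hi-1\le G_{v_i}\le6Hi$, and $G_t\ge G_{v_i}$ for $t\ge v_i$. *Epoch* $i$ consists of the slots $v_{i-1}<t\le v_i$. Steps 1–4 concern a fixed epoch $i$.

*Step 1: A barrier.* Let $d(b)=\sum\{m_k:b\le2z_k\}$. Define $b_t=3H+G_t-G_{v_i}$ for $t\ge v_i$, and extend it backwards through the epoch by

$$b_{t-1}=b_t+d(b_t)-g_t.\tag{8}$$

Since $d(b)=0$ for $b\ge3H$, (8) also holds for $t>v_i$.

We have $b_t\ge1$ throughout. Indeed, if $b_t\le2z_0$, then $d(b_t)\ge m_0=1$ and $b_{t-1}\ge b_t$. Otherwise $b_{t-1}\ge2z_0-1\ge1$. Summing (8) over the epoch gives

$$\sum_{v_{i-1}<t\le v_i}d(b_t)\ge1-3H+(6H-1)=3H.\tag{9}$$

Also, $D+1\le2S$ implies that, for every $k$,

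$$b_{t-1}\le b_t+z_k/2.\tag{10}$$

Let $n_t$ be the age that slot $t$ has if it is rented, so that $n_t=1$ when $Z_{t-1}=0$. Split $d(b_t)=a_t+a_t'$, where

$$a_t=\sum\{m_k:b_t\le2z_k,\ \psi(n_t)\le z_k/2\}.$$

Both parts are nonnegative and are determined before the grant $\xi_t$ is drawn.

*Step 2: The margin above the barrier.* Let $R_t$ be the largest sum of $g_j-h_j$ over a final segment of the current session ending at slot $t-1$. The empty segment is allowed, so $R_t=0$ if $n_t=1$. Put $\omega_t=\psi(n_t-1)-R_t$. For a rented slot, also put $\omega_t'=\psi(n_t)-(R_t+g_t-h_t)^+$.

By (7), both quantities lie in $[0,\psi(n_t)]$. If the session continues, then $\omega_{t+1}=\omega_t'$. Define the *margin*

$$e_t=Z_{t-1}+\xi_t-b_{t-1}-\omega_t.$$

It is negative in unrented slots. In a rented slot, $h_t+\psi(n_t)-\psi(n_t-1)\ge g_t+\omega_t'-\omega_t$, so (8) gives

$$Y_t\ge e_t+b_t+d(b_t)+\omega_t'.$$

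Suppose that slot $t$ is rented and $e_t\ge-6\psi(n_t)$. Every index $k$ in $\mathrm{fee}_t$ has $n_t\le4^k$, so $\psi(n_t)\le z_k/92$ by Lemma 4. It also has $b_t\le Y_t-e_t\le2z_k$. Hence $\mathrm{fee}_t\le a_t$, and

$$Y_t-\mathrm{fee}_t\ge b_t+\omega_t'+e_t+a_t'.\tag{11}$$

If the session continues, it follows that

$$e_{t+1}\ge e_t+a_t'.\tag{12}$$

As $\psi$ is nondecreasing, the condition $e_t\ge-6\psi(n_t)$ persists. So (11) and (12) hold for the rest of the session.

*Step 3: Reaching the barrier.* Let $\tau$ be the first slot of the epoch with $e_\tau\ge0$, and let $\tau=\infty$ if there is none. By (11) and (12), $Z_t\ge b_t\ge1$ for $t\ge\tau$ until a withdrawal occurs.

Call the epoch *successful* if $\tau<\infty$ and there is no withdrawal in slots $\tau,\dots,v_i$. The withdrawal probabilities of a session sum to at most $1/2$. So, given any history in which $\tau$ has just been reached, success has probability at least $1/2$.

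In a successful epoch, $Y_{v_i}\ge3H>z_K$. All thresholds have then been passed, and no later withdrawal is possible. Therefore

$$Z_T\ge b_T\ge G_T-6Hi.\tag{13}$$

If $k$ is counted in $a_t$, then (10) gives $b_{t-1}+\omega_t\le3z_k$, so the grant $3z_k$ makes $e_t\ge0$. Thus $e_t\ge0$ has probability at least $a_t/H$ given the past. Let $\mathbb E_i$ and $\mathbb P_i$ denote conditioning on the history before the epoch. With sums restricted to the epoch,

$$\mathbb E_i\sum_{t<\tau}a_t\le H\,\mathbb P_i(\tau<\infty).\tag{14}$$

*Step 4: The remaining part.* Suppose $a_t'>0$. Then some $k$ has $b_t\le2z_k$ and $z_k<2\psi(n_t)$. Since $\psi(1)\le S/23$, this forces $n_t\ge2$, so slot $t$ is rented. Moreover, by (10),

$$e_t\ge-\tfrac52z_k-\psi(n_t)\ge-6\psi(n_t),\qquad a_t'\le D\le z_k/4\le\psi(n_t).$$

Consider a session of total length $n$. Let $t_1$ and $t_2$ be its first and last slots that lie in the epoch, precede $\tau$, and have $a_t'>0$. By (12),

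$$0>e_{t_2}\ge-6\psi(n)+\sum_{t_1\le t<t_2}a_t'.$$

So the session contributes at most $7\psi(n)$ to $A_i'=\sum_{t<\tau}a_t'$.

*Step 5: Counting epochs.* By (9),

$$3H\le3H\,\mathbf 1\{\tau<\infty\}+\sum_{t<\tau}a_t+A_i'.$$

Taking expectations and using (14) and Step 3,

$$3H\le8H\,\mathbb P_i(\text{epoch }i\text{ is successful})+\mathbb E_iA_i'.\tag{15}$$

Let $J$ be the first successful epoch, or $J=I$ if there is none. The event $\{J\ge i\}$ is determined before epoch $i$. Each epoch meets at most one session that started before it, so Step 4 gives

$$\sum_{i\le J}A_i'\le7\Psi+7\psi(T)J\le7\Psi+HJ.$$

Multiply (15) by $\mathbf 1\{J\ge i\}$, take expectations and sum over $i$. This yields $2H\,\mathbb EJ\le8H+7\,\mathbb E\Psi$.

Finally, $Z_T\ge G_T-6H(J+1)$. This follows from (13) if some epoch succeeds, and from $Z_T\ge0$ otherwise. Taking expectations proves the lemma. □

**Lemma 7.** *Suppose that $\phi\ge\bar f$ and (7) holds. Then*

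$$\mathbb E\Big[\sum_t\rho_th_t-\text{total surcharge}\Big]\ge G_T^+-\mathcal O\big((1+\Lambda(\phi))\sqrt T\big).$$

*The same bound holds for a run of $T'\le T$ slots with unchanged parameters, with $G_{T'}$ in place of $G_T$.*

*Proof.* We first show that

$$f(n)\le\bar f(n)+2\Lambda^2.\tag{16}$$

Suppose that $Q=f(n)-n>0$. Then $n+Q\le T$, since $f(n)\le T-n$. For $j\le n$, concavity gives $f(j)\ge j$. For $n<j\le n+Q/2$, we have $f(j)\ge n+Q-(j-n)\ge j$. So $\Lambda\ge\sum_{j\le1+Q/2}j^{-1/2}\ge\sqrt{Q/2}$, which proves (16).

By subadditivity, (16) and $\bar f\le\psi$, the total surcharge is at most $\Psi+2\Lambda^2N$. Lemma 4 gives $\mathbb EN\le6\sqrt T/S$ and $S\ge23\Lambda/4$, so $2\Lambda^2\,\mathbb EN\le3\Lambda\sqrt T$.

Lemmas 5 and 6, together with $Z_T\ge0$, give

$$\mathbb E\Big[\sum_t\rho_th_t-\Psi\Big]\ge G_T^+-30H-4S\sqrt T\ge G_T^+-244S\sqrt T.$$

Now use $S\le1+62\Lambda(\phi)$. Every estimate above remains valid for a shorter run. □

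*Proof of Theorem 1(b) and (c).* Index a run of OGA from 1, and let $\lambda_j=\sqrt{C/j}$. For any configuration $\boldsymbol y$, the projection inequality gives

$$\langle\boldsymbol y-\boldsymbol y_j,\boldsymbol x_j\rangle\le\frac{\|\boldsymbol y_j-\boldsymbol y\|^2-\|\boldsymbol y_{j+1}-\boldsymbol y\|^2}{2\lambda_j}+\frac{\lambda_j}2.$$

Squared distances in the polytope are at most $2C$. Summing as in [2], for all $1\le s\le n$,

$$\sum_{j=s}^n\langle\boldsymbol y-\boldsymbol y_j,\boldsymbol x_j\rangle\le\min\{n,2\sqrt{Cn}\}.\tag{17}$$

The account rule does not see the sampled configurations. So the expected utility of either policy equals the left side of Lemma 7.

For A-OGA, the sequence $h_t$ is fixed by the requests. Take $g_t=h_t$, so that (7) is trivial. By (17), $G_T\ge\mathrm{top}_T-PT-2\sqrt{CT}$. Lemma 7 proves (b).

For the stateless variant, take $g_t=\langle\boldsymbol y^*,\boldsymbol x_t\rangle-P$, where $\boldsymbol y^*$ stores the $C$ most requested files. Then $G_T=\mathrm{top}_T-PT$, and (17) implies (7). Also $\Lambda(\phi)\le\Lambda+2\sqrt C\,(1+\ln(T/C))$. Lemma 7 proves (c). □

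### C. Proof of Theorem 2

*Proof of Theorem 2(a) and (b).* As $T$ grows, $P$ decreases to $p$, so $\delta$ is eventually bounded below. By monotone convergence,

$$\Lambda\uparrow\sum_{n\ge1}\min\{n,c(n)-pn\}\,n^{-3/2}.$$

Since $c(n)-pn=o(n)$, the minimum changes only finitely many terms. Theorem 1 gives (a).

In (b), $\bar f(n)=n^\beta(1-(n/T)^{1-\beta})$. This is at most $n^\beta$, and it is at least $(1-2^{\beta-1})n^\beta$ for $n\le T/2$. So $\Lambda$ has order $1$, $\log T$ and $T^{\beta-1/2}$ in the three cases. □

*Proof of Theorem 2(c).* R-FTPL draws one standard Gaussian vector $\boldsymbol\gamma$, with a coordinate for each file and one for the rent. In slot $t$ it maximizes past utility at price $P$ plus $\eta_t\langle\boldsymbol y,\boldsymbol\gamma\rangle$. Here $\boldsymbol y$ is the binary vector of the action, and is zero for not renting.

Let $\Phi_t\ge0$ be the maximum value. The utility of the policy in slot $t$, before surcharges, is at most $\Phi_{t+1}-\Phi_t+(\eta_{t+1}-\eta_t)\|\boldsymbol\gamma\|_1$. Its total before surcharges therefore exceeds the benchmark by at most $2\eta_{T+1}\|\boldsymbol\gamma\|_1$, which has mean $\mathcal O(\sqrt T)$.

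Put $\Gamma_t=\mathrm{top}_t-Pt$, and alternate between two phases.

1. Request file 1 until $\Gamma_t\ge\sqrt T$. Each request raises $\Gamma_t$ by $1-P$.
2. Make complete passes $1,\dots,L$ until $\Gamma_t\le-\sqrt T$. Each pass lowers $\Gamma_t$ by $PL-C$.

Every complete phase lasts $\Theta(\sqrt T)$ slots.

The event $\alpha\|\boldsymbol\gamma\|_1\le1/3$ has positive probability that does not depend on $T$. On this event, the policy rents whenever $\Gamma_{t-1}>\sqrt T/3$ and does not rent whenever $\Gamma_{t-1}<-\sqrt T/3$. Since $\Gamma_t$ moves by at most one per slot, the policy opens $\Omega(\sqrt T)$ contracts of length $\Theta(\sqrt T)$. Each has surcharge $\Omega(T^{\beta/2})$. The regret is thus at least $\Omega(T^{(1+\beta)/2})-\mathcal O(\sqrt T)$. □

### D. Proof of Theorem 3

*Proof.* Consider adversarial requests first. Before surcharges, the regret of following the leader is at most the number of leader changes, because the utilities of two actions in a slot differ by at most one [8]. In the first phase this number is at most $t_0\le\sqrt T+1$.

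All contracts of the first phase except the last lie in the first $t_0-1$ slots. Their surcharges total at most $c(1)(t_0-1)\le\sqrt T$. For the last contract, monotonicity of $\bar f(n)/n$ gives $\bar f(n)\le\Lambda\sqrt n$. With (16) and $\Lambda\le2\sqrt T$, its surcharge is at most $5\Lambda\sqrt T$.

Lemma 7 and (17) bound the regret of the second phase. Both the benchmark and the surcharge are subadditive across the phases. This proves the adversarial bound.

For stochastic requests, let $\nu$ be the last slot in which R-LFU would choose a suboptimal action, with $\nu=0$ if there is none. By Hoeffding's inequality and a union bound,

$$\mathbb P(\nu\ge s)\le\binom LC\sum_{t\ge s}e^{-\Delta^2(t-1)/2}.\tag{18}$$

The regret is the expected sum of the surcharges and the mean-utility gaps of the actions played.

If $\nu<t_0$, the policy never leaves R-LFU, and the gaps sum to at most $\nu$. Contracts inside the first $\nu$ slots have total surcharge at most $c(1)\nu$. There is at most one other contract. Its length is at least $T-\nu$, so its surcharge is at most $\nu$.

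If $\nu\ge t_0$, the gaps and surcharges total at most $(1+c(1))T\le(1+c(1))^3t_0^2$. Hence

$$\mathcal R_S(T)\le(2+c(1))\,\mathbb E\nu+(1+c(1))^3\,t_0^2\,\mathbb P(\nu\ge t_0).$$

By (18), this is bounded in terms of $L$, $C$, $c(1)$ and $\Delta$. □
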